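# Sharp Recovery Bounds for Convex Tensor Estimation with Heterogeneous Mode Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Chen, Yao and Yang (2026) estimate a tensor by a convex program that combines nuclear-norm and group-sparse penalties with quadratic graph and autoregressive penalties. Their oracle inequality requires the norm penalties to dominate the score, and the quadratic penalties do not reduce its stochastic term. For the same estimator, we prove a two-sided oracle inequality that holds at every tuning level and contains theirs. Their complexity term is at least $\pi N$, where $N$ is the number of entries and $\pi$ is the smallest relative rank or support size. When the penalties act on different modes and the design is well conditioned, we replace it by $\sum_q\min\{\pi,(1+q/\mu)^{-2}\}$. Here $q$ runs over the eigenvalues of the quadratic penalty and $\mu$ is the design curvature. For uniform completion, a lower bound valid for every deterministic tuning matches this quantity up to constants over an explicit range. For example, take an $n\times n\times n$ tensor with bounded rank in two modes and a smooth third mode. The estimator then has sample complexity $n^{5/4}$, up to a logarithm, whereas every score-dominating tuning needs order $n^2$ observations.

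## 1. Introduction

The modes of a data tensor often behave differently. One may have a low-dimensional representation, another may have few active indices, and a third may vary slowly over a graph or over time. A convex estimator can express these features by assigning a penalty to each mode. How much accuracy the combination gains is less clear.

Sums of nuclear norms are a standard tool for low-rank tensors (Gandy et al., 2011; Tomioka and Suzuki, 2013; Raskutti et al., 2019). In noiseless recovery, a sum of norms does essentially no better than its best summand (Mu et al., 2014; Oymak et al., 2015). Norms have also been combined with quadratic penalties for vectors (Hebiri and van de Geer, 2011) and matrices (Gaïffas and Lecué, 2011). Koltchinskii and Rangel (2013) obtained minimax bounds for smooth low-rank kernels on a graph, and analyzed a nuclear plus Sobolev penalty through the coherence of the target with the graph. For additive models, Meier et al. (2009, Remark 1) noted that a group norm plus a squared roughness penalty appears to have theoretical drawbacks.

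The closest work is Huang, Chen, Yao and Yang (2026), abbreviated HCYY. They combine low-rank (LR), group-sparse (SP), graph (GEO) and autoregressive (AR) penalties with local kernel weighting. Their main theorem bounds the error when the LR and SP penalties dominate the entire score. The quadratic penalties then enter the Frobenius bound only as a cost. Their Corollary 2 obtains a gain by assuming that the error lies almost surely in a fixed subspace on which the quadratic penalty is coercive.

We make three contributions, all for their estimator. First, we remove the tuning condition. The error is comparable to the fit of the estimator to the score alone, up to terms of the size of the HCYY bound. Second, we bound this fit from both sides and obtain risk bounds with a smaller effective dimension. In each eigenspace of the quadratic penalty, the variance is reduced by the better of the norm penalty and the quadratic penalty. Third, we show that this description is sharp for uniform completion. We determine the risk of the optimally tuned estimator and prove that no score-dominating tuning attains it in the smooth regime.

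Section 2 sets out the model. Section 3 states the guarantees, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

We work at one target location and write $\mathcal M^*\in\mathbb R^{n_1\times\cdots\times n_k}$ for the tensor there, with $N=n_1\cdots n_k$. Observation $j$ satisfies
$$y_j=\langle\mathcal X_j,\mathcal M_j^*\rangle+\varepsilon_j,\qquad \mathbb E(\varepsilon_j\mid\mathcal X_j)=0,$$
where $\mathcal M_j^*$ is the tensor at its location. It has a deterministic kernel weight $a_j\ge0$, with $\sum_ja_j=1$, and we put $m_{\rm eff}=(\sum_ja_j^2)^{-1}$. Ordinary recovery has $\mathcal M_j^*=\mathcal M^*$ and $a_j=1/m$.

An unadorned norm is the Frobenius norm. A scalar added to an operator denotes a multiple of the identity.

### 2.1 Structural regularization

Let $\mathcal I$ index the LR and SP penalties, and let $K=|\mathcal I|$. A mode carrying both is counted twice. For $l\in\mathcal I$, let $\mathcal M_{(l)}$ be the corresponding unfolding, with $n_l$ rows. Let $\sigma_{l,1}(\mathcal M)\ge\sigma_{l,2}(\mathcal M)\ge\cdots$ be its singular values if $l$ is LR, and its ordered row norms if $l$ is SP. The penalties are
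$$R(\mathcal M)=\sum_{l\in\mathcal I}\lambda_l\sum_i\sigma_{l,i}(\mathcal M),\qquad Q(\mathcal M)=\langle\mathcal M,\mathscr Q\mathcal M\rangle,$$
with $\lambda_l\ge0$ and $\mathscr Q\succeq0$. HCYY use one weight for each family. Their $\mathscr Q$ is a weighted sum of graph operators and an AR operator, each acting along its own mode.

Let $\mathbb B_l=\{\mathcal U:\sigma_{l,1}(\mathcal U)\le1\}$ and $\mathbb B=\sum_l\lambda_l\mathbb B_l$. Then $R(\mathcal H)=\max_{\mathcal U\in\mathbb B}\langle\mathcal U,\mathcal H\rangle$. For integers $0\le r_l\le n_l$, define
$$\Psi=\sum_l\lambda_l\sqrt{r_l},\qquad R_{\mathbf r}(\mathcal M)=\sum_l\lambda_l\sum_{i>r_l}\sigma_{l,i}(\mathcal M).$$
The tail $R_{\mathbf r}(\mathcal M)$ vanishes when the ranks and support sizes of $\mathcal M$ are at most the $r_l$.

### 2.2 Population-quadratic estimator

Let $\widehat{\mathcal B}=\sum_ja_jy_j\mathcal X_j$, and assume that $\mathscr S\mathcal H=\sum_ja_j\mathbb E[\langle\mathcal X_j,\mathcal H\rangle\mathcal X_j]$ is known. The HCYY estimator is
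$$\widetilde{\mathcal M}=\arg\min_{\mathcal M}\{\widetilde L(\mathcal M)+R(\mathcal M)+Q(\mathcal M)\},\qquad \widetilde L(\mathcal M)=\langle\mathcal M,\mathscr S\mathcal M\rangle-2\langle\widehat{\mathcal B},\mathcal M\rangle.$$
This loss goes back to Koltchinskii et al. (2011), and its locally weighted form to Chen et al. (2024). The error, centered score and smoothing bias are
$$\Delta=\widetilde{\mathcal M}-\mathcal M^*,\qquad \mathcal Z=-2(\widehat{\mathcal B}-\mathbb E\widehat{\mathcal B}),\qquad b=\|\nabla\widetilde L(\mathcal M^*)-\mathcal Z\|.$$
The number $b$ is deterministic and vanishes in ordinary recovery.

## 3. Recovery Guarantees

### 3.1 General recovery bounds

We retain the curvature condition of HCYY throughout.

**Assumption 1.** $\mathscr S\succeq\mu$ for some $\mu>0$.

For a tensor $\mathcal W$, define its *null fit*
$$\mathcal N(\mathcal W)=\arg\min_{\mathcal H}\{\langle\mathcal H,\mathscr S\mathcal H\rangle+\langle\mathcal W,\mathcal H\rangle+R(\mathcal H)+Q(\mathcal H)\}.$$
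This is the estimate obtained when the signal is zero and the score is $\mathcal W$. For $Q=0$, its design norm is the noise barrier of Bellec (2018), up to normalization.

**Theorem 1.** *Under Assumption 1, take any tuning parameters, any $\mathbf r$ and any $\mathcal W$. Put*
$$z=\|\mathcal N(\mathcal W)\|,\qquad \eta=\|\nabla\widetilde L(\mathcal M^*)-\mathcal W\|+2\Psi,\qquad \zeta=2\Psi z+2R_{\mathbf r}(\mathcal M^*).$$
*Then*
$$\|\Delta-\mathcal N(\mathcal W)\|\le\frac{\eta+\sqrt{\eta^2+4\mu Q(\mathcal M^*)+8\mu\zeta}}{4\mu},\qquad Q\{\Delta-\mathcal N(\mathcal W)\}\le Q(\mathcal M^*)+\zeta+\frac{\eta^2}{8\mu}.\tag{3.1}$$
*Consequently,*
$$\frac z2-e_0\le\|\Delta\|\le\frac{3z}2+e_0,\qquad e_0=\frac{\eta+\Psi}{2\mu}+\sqrt{\frac{Q(\mathcal M^*)+4R_{\mathbf r}(\mathcal M^*)}{4\mu}}.\tag{3.2}$$
*Moreover,*
$$\mu z^2\le\tfrac14\min_{\mathcal U\in\mathbb B}\|(\mathscr S+\mathscr Q)^{-1/2}(\mathcal W-\mathcal U)\|^2.\tag{3.3}$$

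Theorem 1 of HCYY is a special case. Their tuning condition implies $\mathcal Z\in\mathbb B$, so $\mathcal N(\mathcal Z)=0$. With $\mathcal W=\mathcal Z$ and the true ranks and support sizes, (3.1) gives their first Frobenius bound and their bound on $Q(\Delta)$. Their LR coefficient $(1+\sqrt2)/2$ becomes $1$. Taking $\mathbf r=0$ improves their second Frobenius bound by a factor of at least $\sqrt2$. When $K=0$, their result follows from $\mathcal W=0$.

The main gain comes from smaller tuning levels. By (3.3), the norm penalties need to absorb only the part of the score that $\mathscr Q$ does not suppress. This gain can be described from both sides when the penalties occupy different modes.

From now on let $K\ge1$. Let $N_0$ be the product of the lengths of the modes carrying a norm penalty, and put $J=N/N_0$. We identify the tensor space with $\mathbb R^{N_0}\otimes\mathbb R^J$.

**Assumption 2.** Each mode carries at most one norm penalty, and $\mathscr Q$ acts only on the factor $\mathbb R^J$. Also $\mathscr S\preceq\bar\mu$, and we write $\kappa=\bar\mu/\mu$.

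Both data applications in HCYY assign penalties in this way. Define
$$\delta(\theta)=\min_{\mathcal U\in\theta\mathbb B}\|(\bar\mu+\mathscr Q)^{-1}(\mathcal Z-\mathcal U)\|,\qquad \beta=\|(\bar\mu+\mathscr Q)^{-1}\mathscr Q\mathcal M^*\|.$$

**Theorem 2.** *Under Assumptions 1 and 2, put $\theta_0=1/(2\kappa K)$. For all tuning parameters and all $\mathbf r$,*
$$\tfrac14\delta(1)\le\|\mathcal N(\mathcal Z)\|\le\kappa\,\delta(\theta_0)\tag{3.4}$$
*and*
$$\|\Delta\|\le\kappa\beta+\frac{b+3\Psi}{2\mu}+\sqrt{\frac{R_{\mathbf r}(\mathcal M^*)}{\mu}}+\frac{3\kappa}2\,\delta(\theta_0).\tag{3.5}$$

Distances from the noise to a subdifferential are familiar in proximal denoising (Oymak and Hassibi, 2016). The new feature of (3.4) is that the full inverse appears, in place of the inverse square root in (3.3). This is what gives the sharp exponent below. The bias is also smaller than the HCYY mismatch term, since $\beta^2\le\min\{Q(\mathcal M^*)/(4\bar\mu),\|\mathcal M^*\|^2\}$.

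We now turn to independent trace regression. Fix an orthonormal basis $\varphi_1,\dots,\varphi_J$ of $\mathbb R^J$, and let $\Phi_i=I\otimes\varphi_i\varphi_i^\top$.

**Assumption 3.** The observations are independent. For some $V>0$ and $\chi\ge1$, we have $\max_ja_j\le\chi/m_{\rm eff}$ and, for all $i$, $j$ and $\mathcal H$,
$$\mathbb E\langle y_j\mathcal X_j,\mathcal H\rangle^2\le V^2\mu\|\mathcal H\|^2,\qquad \{\mathbb E\|\Phi_i(y_j\mathcal X_j)\|^u\}^{1/u}\le\chi uV\sqrt{\mu N_0}\quad\text{for }u=4.$$
The *strong form* requires the last inequality for every $u\ge2$.

The strong form holds in every basis for well-conditioned sub-Gaussian designs with sub-Gaussian responses. In uniform completion, $\mu=1/N$. The strong form then holds for bounded signals and conditionally sub-Gaussian noise, provided that $\|\varphi_i\|_\infty^2\lesssim1/J$. This includes the eigenbases of path, cycle and grid Laplacians. It is a restriction for AR penalties in completion, because their null vector can be localized.

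We consider two cases, each with numbers $q_i\ge0$.

* **Case G (arbitrary overlap of penalties).** Suppose $\sum_iq_i\Phi_i\preceq\mathscr Q$. Set $w_i=(1+q_i/\mu)^{-1}$ and $B^2=Q(\mathcal M^*)$.
* **Case S (separate modes).** Suppose Assumption 2 holds and $\mathscr Q=\sum_iq_i\Phi_i$. Set $w_i=(1+q_i/\bar\mu)^{-2}$ and $B^2=\mu\beta^2$.

Henceforth all $r_l\ge1$. Put $\pi_l=r_l/n_l$ and $\pi=\min_l\pi_l$, and define the effective dimension
$$\mathfrak d_l=N_0\sum_{i=1}^J\min\{\pi_l,w_i\}.\tag{3.6}$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, in Case G or Case S. Fix $l\in\mathcal I$ and $t\ge1$, and put $u=t+2\log(3Nm_{\rm eff})$. Define $\mathfrak D$ in either of the following ways.*

*(a) If $m_{\rm eff}\ge n_l^2$, let $\mathfrak D=\mathfrak d_l+n_l^2$.*

*(b) If the strong form holds and $m_{\rm eff}\ge n_lu^3$, let $\mathfrak D=u\,(\mathfrak d_l+r_ln_l\mathbf 1\{l\text{ is LR}\})$.*

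*There are constants $C_0$ and $C$, depending only on $K$, $\chi$ and, in Case S, $\kappa$, with the following property. If*
$$\lambda_l=C_0V\sqrt{\frac{\mu\mathfrak D}{r_lm_{\rm eff}}},\qquad \lambda_{l'}\sqrt{r_{l'}}\le\chi\lambda_l\sqrt{r_l}\quad(l'\in\mathcal I),$$
*then*
$$\mu\,\mathbb E\|\Delta\|^2\le C\left\{B^2+R_{\mathbf r}(\mathcal M^*)+\frac{b^2}\mu+\frac{V^2\mathfrak D}{m_{\rm eff}}\right\}.\tag{3.7}$$
*In (b), the right side also bounds $\mu\|\Delta\|^2$ with probability at least $1-e^{-t}$.*

The tuning rule permits one weight per family whenever the $r_{l'}$ in the family of $l$ are comparable. To compare with HCYY, observe that
$$\|\mathcal U\|\le\sum_l\lambda_l\sqrt{n_l}\le\Psi/\sqrt\pi\qquad(\mathcal U\in\mathbb B).\tag{3.8}$$
Score domination therefore forces $\Psi^2\ge\pi\|\mathcal Z\|^2$. For nondegenerate noise, the resulting complexity is at least of order $\pi N$. In contrast, $\min_l\mathfrak d_l$ never exceeds $\pi N$, and it can remain bounded as $J$ grows. No coercivity of $Q$ is required.

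For a concrete spectrum, let $\mathscr L=\sum_i\nu_i\Phi_i$ with nondecreasing eigenvalues satisfying
$$c_1(i-1)^{2\alpha}\le\nu_i\le c_2(i-1)^{2\alpha},\qquad \alpha>1/4.\tag{3.9}$$
A rescaled sum of Laplacians on $g\le3$ paths of equal length has $\alpha=1/g$. In Case S with $\mathscr Q=\bar\mu x^{-2\alpha}\mathscr L$ and $0<x\le\infty$, Section S.3 shows that
$$\mathfrak d_l\asymp\pi_lN_0\min\{J,\;1+x\pi_l^{-1/(4\alpha)}\}.\tag{3.10}$$
Constants in statements that use (3.9) may depend on $\alpha$, $c_1$ and $c_2$.

### 3.2 Local smoothing and bandwidth

Consider $L$ locations in a $d$-dimensional domain, with about $m$ observations at each, and a bandwidth $h$. The smooth-domain conditions of HCYY give
$$b^2\lesssim\mu h^4,\qquad m_{\rm eff}\asymp mLh^d,\tag{3.11}$$
when the second derivatives of the field are bounded in the norm $\sqrt\mu\|\cdot\|$. We use only these two relations.

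**Corollary 1.** *Suppose that (3.11) and the conditions of Theorem 3(a), Case S, hold at the bandwidths below, with $V\lesssim1$ and $R_{\mathbf r}(\mathcal M^*)=0$. The choice $h\asymp\{(\mathfrak d_l+n_l^2)/(mL)\}^{1/(d+4)}$ gives*
$$\mu\,\mathbb E\|\Delta\|^2\lesssim\mu\beta^2+\left(\frac{\mathfrak d_l+n_l^2}{mL}\right)^{4/(d+4)}.$$
*Suppose also that (3.9) holds, $\mu\langle\mathcal M^*,\mathscr L\mathcal M^*\rangle\le1$, and $\Lambda=N_0\pi_l^{1-1/(4\alpha)}\le mL$. Put*
$$\epsilon=\{\Lambda/(mL)\}^{4\alpha/(4\alpha+2+\alpha d)}.$$
*If $\Lambda\epsilon^{-1/(2\alpha)}\ge n_l^2$, then $\mathscr Q=\bar\mu\epsilon\mathscr L$ and $h\asymp\epsilon^{1/4}$ give $\mu\,\mathbb E\|\Delta\|^2\lesssim\epsilon$.*

The corresponding stochastic term in Theorem 3 of HCYY is at least of order $\{\pi N_0J/(mL)\}^{4/(d+4)}$. The last rate in Corollary 1 does not depend on $J$, and it already includes the quadratic mismatch.

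### 3.3 Exact rates for uniform completion

Let $m$ entries be sampled independently and uniformly, with independent $N(0,1)$ noise. Thus $\mu=\bar\mu=1/N$ and $b=0$. Assume Case S, with $q_1\le\cdots\le q_J$ and $\|\varphi_i\|_\infty^2\le\chi/J$. For arbitrary $0\le\nu_1\le\cdots\le\nu_J$ and $\mathscr L=\sum_i\nu_i\Phi_i$, define
$$\mathcal F=\{\mathcal M:\ \|\mathcal M\|_\infty\le1,\ \ \sigma_{l,i}(\mathcal M)=0\text{ for all }l\text{ and }i>r_l,\ \ \langle\mathcal M,\mathscr L\mathcal M\rangle\le N\}.$$
For deterministic tuning parameters, the worst-case mean squared error is
$$\mathcal R(\lambda,\mathscr Q)=\sup_{\mathcal M^*\in\mathcal F}\mathbb E\|\Delta\|^2/N.$$

Let $l_*$ attain $\pi$, and write $n_*=n_{l_*}$ and $\mathfrak d=\mathfrak d_{l_*}$. Let $\bar r$ be the largest $r_l$ over LR modes, or $1$ if there are none, and assume $\bar r\le J$. Put
$$\pi_{\rm SP}=\prod_{l\text{ SP}}\pi_l,\qquad \rho_i=\min\{\pi_{\rm SP},1/\nu_i\},\qquad \mathfrak b^2=\max_i\rho_i\left(\frac{q_i}{\mu+q_i}\right)^2,$$
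where $1/0=\infty$ and an empty product is $1$. Up to a constant, $\rho_i$ is the largest mean square that a member of $\mathcal F$ can have at frequency $i$.

**Theorem 4.** *There are constants $c,C>0$, depending only on $K$ and $\chi$, such that the following statements hold.*

*(a) Every $\lambda$ satisfies $\mathcal R(\lambda,\mathscr Q)\ge c\,[\mathfrak b^2+\min\{\mathfrak d/m,\rho_{\bar r}\}]$.*

*(b) If $m\ge n_*^2$, then $\inf_\lambda\mathcal R(\lambda,\mathscr Q)\le C\,[\mathfrak b^2+(\mathfrak d+n_*^2)/m]$.*

*(c) If $m,N>64$ and $\mathbb P(\mathcal Z\in\mathbb B)\ge1/4$ at $\mathcal M^*=0$, then $\mathcal R(\lambda,\mathscr Q)\ge c\min\{\pi N/m,\rho_{\bar r}\}$.*

*In particular, whenever $n_*^2\le\mathfrak d\le m\rho_{\bar r}$,*
$$\inf_\lambda\mathcal R(\lambda,\mathscr Q)\asymp\mathfrak b^2+\frac{N_0}m\sum_{i=1}^J\min\left\{\pi,\frac1{(1+q_i/\mu)^2}\right\}.\tag{3.12}$$

If $m\ge n_*u^3$, Theorem 3(b) extends (3.12) down to $\mathfrak d\ge r_{l_*}n_*$ at the cost of one logarithm. Part (c) covers every tuning to which Theorem 2 of HCYY applies throughout $\mathcal F$. A better analysis of those tuning levels therefore cannot give our rates.

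Formula (3.12) shows that the two variance reductions combine through a minimum at each frequency. Optimizing the quadratic penalty then gives the following exponents. Write
$$\epsilon(\Lambda)=\min\{\pi N/m,\ (\Lambda/m)^{2\alpha/(2\alpha+1)}\},\qquad \Lambda_1=N_0\pi^{1-1/(4\alpha)},\qquad \Lambda_2=N_0\pi.$$

**Corollary 2.** *Under (3.9),*
$$\inf_{\lambda,\ \gamma\ge0}\mathcal R(\lambda,\gamma\mathscr L)\asymp\epsilon(\Lambda_1),\qquad \inf_{\lambda,\ 0\le q_1\le\cdots\le q_J}\mathcal R(\lambda,\mathscr Q)\asymp\epsilon(\Lambda_2).$$
*Each relation holds when its right side lies in $[n_*^2/m,\rho_{\bar r}]$. The lower bounds hold without this restriction if $\epsilon(\Lambda)$ is replaced by $\min\{\epsilon(\Lambda),\rho_{\bar r}\}$.*

*If $K=1$ and $\epsilon(\Lambda_2)\le\pi_{\rm SP}/\log(4N)$, then every estimator has worst-case mean squared error at least $c\,\epsilon(\Lambda_2)$ on $\mathcal F$.*

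Consider one norm-penalized mode, in this range and with $J$ large. The optimally tuned Laplacian penalty misses the minimax rate by a factor of exact order $(n_l/r_l)^{1/(4\alpha+2)}$. This quantifies, in the present model, the drawback suggested by Meier et al. (2009). The loss disappears if the quadratic penalty is zero below a cutoff frequency and large above it.

For the example in the abstract, take two LR modes of length $n$ and fixed rank, and let $\mathscr L$ be $n^2$ times the path Laplacian on a third mode of length $n$. Then $\alpha=1$, $\Lambda_1\asymp n^{5/4}$ and $\rho_{\bar r}\asymp1$. If $m\ge\max\{un^{5/4},nu^3\}$, Theorem 3(b) and (3.10) with $x=\{m/(un^{5/4})\}^{1/3}$ give
$$\mathcal R\lesssim(un^{5/4}/m)^{2/3}.$$
By Corollary 2, the risk stays bounded away from zero under every tuning when $m=O(n^{5/4})$. By Theorem 4(c), it does so under the HCYY tuning whenever $m=O(n^2)$.

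## 4. Discussion

Quadratic regularization lowers the level at which the norm penalties should be set. Theorem 1 covers these lower levels for every assignment of penalties to modes. For separate modes, Theorems 2–4 identify the resulting effective dimension and show that it is sharp. For the original penalties only the tuning changes, so the HM-ADMM algorithm of HCYY applies as it stands.

The matching lower bounds concern separate modes, uniform completion, bounded eigenvectors and deterministic tuning. We do not claim that the bound for overlapping penalties is sharp. Our tuning uses working ranks and the smoothness level, and we have not studied their selection from data. Finally, minimax optimality among all estimators is established only for one norm-penalized mode. With several such modes, the convex program benefits only from the best of them, whereas nonconvex methods can use all the ranks under further conditions (Xia et al., 2021).

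# Supplementary Material

## S.1 Proof of Theorem 1

The first lemma uses the inequality of Mirsky (1960): for matrices of equal size with ordered singular values, $\|A-A'\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(A')|$. Oymak et al. (2011) used it in a similar way for low-rank recovery.

**Lemma S.1.** *For all $\mathcal M$, $\mathcal H$ and $\mathbf r$,*
$$R(\mathcal M)+R(\mathcal H)-R(\mathcal M+\mathcal H)\le2\Psi\|\mathcal H\|+2R_{\mathbf r}(\mathcal M).$$

*Proof.* For each $l$,
$$\sum_i\sigma_{l,i}(\mathcal M+\mathcal H)\ge\sum_i|\sigma_{l,i}(\mathcal M)-\sigma_{l,i}(\mathcal H)|.$$
For LR this is Mirsky's inequality. For SP, apply the reverse triangle inequality to each row, and note that sorting two vectors does not increase their $\ell_1$ distance. The contribution of $l$ is therefore at most $2\lambda_l\sum_i\min\{\sigma_{l,i}(\mathcal M),\sigma_{l,i}(\mathcal H)\}$. The first $r_l$ minima sum to at most $\sqrt{r_l}\|\mathcal H\|$. Bound each remaining minimum by $\sigma_{l,i}(\mathcal M)$. ∎

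**Lemma S.2.** *For any $\mathcal M$ and $\mathcal W$, put $\mathcal N=\mathcal N(\mathcal W)$, $\Gamma=\widetilde{\mathcal M}-\mathcal M-\mathcal N$ and $\mathcal G=\nabla\widetilde L(\mathcal M)+2\mathscr Q\mathcal M$. Then*
$$2\mu\|\Gamma\|^2+2Q(\Gamma)\le-\langle\mathcal G-\mathcal W,\Gamma\rangle+2\Psi(\|\Gamma\|+\|\mathcal N\|)+2R_{\mathbf r}(\mathcal M).$$

*Proof.* Write $\|\mathcal H\|_A^2=\langle\mathcal H,(\mathscr S+\mathscr Q)\mathcal H\rangle$ and $\mathcal E=\widetilde{\mathcal M}-\mathcal M$. The tensors $\mathcal E$ and $\mathcal N$ minimize, respectively,
$$F_1(\mathcal H)=\|\mathcal H\|_A^2+\langle\mathcal G,\mathcal H\rangle+R(\mathcal M+\mathcal H),\qquad F_0(\mathcal H)=\|\mathcal H\|_A^2+\langle\mathcal W,\mathcal H\rangle+R(\mathcal H).$$
By strong convexity, $F_1(\mathcal N)-F_1(\mathcal E)$ and $F_0(\mathcal E)-F_0(\mathcal N)$ are both at least $\|\Gamma\|_A^2$. Adding gives
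$$2\|\Gamma\|_A^2\le-\langle\mathcal G-\mathcal W,\Gamma\rangle+\{R(\mathcal M+\mathcal N)-R(\mathcal N)\}+R(\mathcal E)-R(\mathcal M+\mathcal E).$$
The term in braces is at most $R(\mathcal M)$. Apply Lemma S.1 and $\|\mathcal E\|\le\|\Gamma\|+\|\mathcal N\|$. ∎

*Proof of Theorem 1.* Take $\mathcal M=\mathcal M^*$ in Lemma S.2 and put $s=\|\Gamma\|$. Then
$$2\mu s^2+2Q(\Gamma)\le\eta s+\zeta-2\langle\mathscr Q\mathcal M^*,\Gamma\rangle.$$
The last term is at most $2Q(\Gamma)+Q(\mathcal M^*)/2$. Solving the resulting quadratic inequality gives the first part of (3.1). The same term is also at most $Q(\Gamma)+Q(\mathcal M^*)$. Together with $\eta s-2\mu s^2\le\eta^2/(8\mu)$, this gives the second part.

The first part of (3.1) implies
$$s\le\frac\eta{2\mu}+\sqrt{\frac{\Psi z}\mu}+\sqrt{\frac{Q(\mathcal M^*)+4R_{\mathbf r}(\mathcal M^*)}{4\mu}}\le\frac z2+e_0,$$
because $\sqrt{\Psi z/\mu}\le z/2+\Psi/(2\mu)$. The triangle inequality proves (3.2).

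Finally, the derivative of $a\mapsto F_0(a\mathcal N)$ vanishes at $a=1$. Hence, for every $\mathcal U\in\mathbb B$,
$$2\|\mathcal N\|_A^2=-\langle\mathcal W,\mathcal N\rangle-R(\mathcal N)\le-\langle\mathcal W-\mathcal U,\mathcal N\rangle\le\|(\mathscr S+\mathscr Q)^{-1/2}(\mathcal W-\mathcal U)\|\,\|\mathcal N\|_A.$$
Since $\mu z^2\le\|\mathcal N\|_A^2$, (3.3) follows. ∎

## S.2 Proof of Theorem 2

Write $\mathcal N=\mathcal N(\mathcal Z)$ and $\mathscr R=(\bar\mu+\mathscr Q)^{-1}$. There are subgradients $\mathcal G_l\in\mathbb B_l$ of the respective norms at $\mathcal N$ such that
$$2(\bar\mu+\mathscr Q)\mathcal N+\sum_l\lambda_l\mathcal G_l=-\mathcal Z+2(\bar\mu-\mathscr S)\mathcal N.\tag{S.1}$$
Applying $\mathscr R$ gives $\|\mathscr R(\mathcal Z+\sum_l\lambda_l\mathcal G_l)\|\le4\|\mathcal N\|$. This is the lower bound in (3.4).

*Upper bound in (3.4).* We write each subgradient as a linear function of $\mathcal N$, as in the variational form of the nuclear and group norms (Argyriou et al., 2008). For LR, let $H_l=(\mathcal N_{(l)}\mathcal N_{(l)}^\top)^{1/2}$. For SP, let $H_l$ be the diagonal matrix of row norms of $\mathcal N_{(l)}$. Let $H_l^+$ be the pseudoinverse and $\Pi_l$ the orthogonal projection onto the range of $H_l$. These matrices act on tensors along mode $l$.

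The subdifferential formulas for the two norms give
$$\Pi_l\mathcal N=\mathcal N,\qquad \Pi_l\mathcal G_l=H_l^+\mathcal N.$$
The matrix $H_l$ has Frobenius norm $\|\mathcal N\|$. In both cases it follows that
$$\|H_l\mathcal U_l\|\le\|\mathcal N\|\qquad(\mathcal U_l\in\mathbb B_l).\tag{S.2}$$

By Assumption 2, the operators $H_l$ and $\mathscr Q$ all commute. Apply $\Pi=\prod_l\Pi_l$ to (S.1) to obtain
$$\mathcal N=\mathscr T\{-\mathcal Z+2(\bar\mu-\mathscr S)\mathcal N\},\qquad \mathscr T=\Big(2\bar\mu+2\mathscr Q+\sum_l\lambda_lH_l^+\Big)^{-1}\Pi.$$
Consider a joint eigenvector, with eigenvalues $h_l$ for $H_l$ and $q$ for $\mathscr Q$. The eigenvalue of $\mathscr T$ is zero if some $h_l=0$, and is $(2\bar\mu+2q+\sum_l\lambda_l/h_l)^{-1}$ otherwise. Thus, for every $\mathcal H$ and $l$,
$$\|\mathscr T\mathcal H\|\le\tfrac12\|\mathscr R\mathcal H\|,\qquad \lambda_l\|\mathscr T\mathcal H\|\le\|H_l\mathcal H\|.$$

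Let $\mathcal U=\theta_0\sum_l\lambda_l\mathcal U_l$, with $\mathcal U_l\in\mathbb B_l$, attain $\delta(\theta_0)$. By (S.2), $\|\mathscr T\mathcal U\|\le\theta_0K\|\mathcal N\|$. Splitting $\mathcal Z=(\mathcal Z-\mathcal U)+\mathcal U$ now gives
$$\|\mathcal N\|\le\tfrac12\delta(\theta_0)+\theta_0K\|\mathcal N\|+(1-\kappa^{-1})\|\mathcal N\|.$$
Since $\theta_0K=1/(2\kappa)$, this proves (3.4).

*Proof of (3.5).* Use Lemma S.2 with $\mathcal W=\mathcal Z$ and $\mathcal M=\bar\mu\mathscr R\mathcal M^*$. Each $\mathcal M_{(l)}$ equals $\mathcal M^*_{(l)}$ multiplied on the right by a contraction. Hence $R_{\mathbf r}(\mathcal M)\le R_{\mathbf r}(\mathcal M^*)$.

We also have $\|\mathcal M^*-\mathcal M\|=\beta$ and $\mathscr Q\mathcal M=\bar\mu(\mathcal M^*-\mathcal M)$. Therefore
$$\mathcal G-\mathcal Z=\{\nabla\widetilde L(\mathcal M^*)-\mathcal Z\}+2(\bar\mu-\mathscr S)(\mathcal M^*-\mathcal M)$$
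has norm at most $b+2(\bar\mu-\mu)\beta$. Drop $Q(\Gamma)$ and solve the quadratic inequality as in Section S.1:
$$\|\Gamma\|\le(\kappa-1)\beta+\frac{b+3\Psi}{2\mu}+\frac{\|\mathcal N\|}2+\sqrt{\frac{R_{\mathbf r}(\mathcal M^*)}\mu}.$$
Combine this with $\|\Delta\|\le\beta+\|\Gamma\|+\|\mathcal N\|$ and (3.4). ∎

## S.3 Proofs of Theorem 3 and Corollary 1

We use the matrix moment inequality of Chen, Gittens and Tropp (2012, Theorem A.1), after symmetrization and self-adjoint dilation. For independent centered $n\times p$ matrices $A_j$ and $u\ge2\log(n+p+1)$,
$$\Big(\mathbb E\Big\|\sum_jA_j\Big\|_{\rm op}^u\Big)^{1/u}\le C\sqrt{uv}+Cu\Big(\sum_j\mathbb E\|A_j\|_{\rm op}^u\Big)^{1/u}.\tag{S.3}$$
Here $C$ is absolute and $v=\max\{\|\sum_j\mathbb EA_jA_j^\top\|_{\rm op},\|\sum_j\mathbb EA_j^\top A_j\|_{\rm op}\}$.

Put
$$\tau^2=\frac{4V^2\mu}{m_{\rm eff}},\qquad \mathscr W=\sum_i\sqrt{w_i}\,\Phi_i,\qquad g(\lambda)=\min_{\mathcal U\in\lambda\mathbb B_l}\|\mathscr W(\mathcal Z-\mathcal U)\|.$$

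**Lemma S.3.** *There are constants $C_1$ and $C$, depending only on $\chi$, such that $\lambda\ge C_1\tau\sqrt{\mathfrak D/r_l}$ implies $\mathbb E g(\lambda)^2\le C\tau^2\mathfrak D$. In part (b) of Theorem 3, also $g(\lambda)^2\le C\tau^2\mathfrak D$ with probability at least $1-e^{-t}$.*

*Proof.* Since $g$ is nonincreasing, we may take $\lambda=C_1\tau\sqrt{\mathfrak D/r_l}$, with $C_1\ge1$. Write $\mathcal Z=\sum_j\mathcal Z_j$, where $\mathcal Z_j=-2a_j(y_j\mathcal X_j-\mathbb E y_j\mathcal X_j)$. Then
$$\mathbb E\langle\mathcal Z_j,\mathcal H\rangle^2\le\tau_j^2\|\mathcal H\|^2,\qquad \tau_j^2=4a_j^2V^2\mu,\qquad \sum_j\tau_j^2=\tau^2.\tag{S.4}$$
Let $\mathscr D$ be any linear combination of the $\Phi_i$, and let $u$ be an exponent covered by Assumption 3. Minkowski's inequality in $L^{u/2}$ and $\sum_ja_j^u\le(\chi/m_{\rm eff})^{u-1}$ give
$$\Big(\sum_j\mathbb E\|\mathscr D\mathcal Z_j\|^u\Big)^{1/u}\le2\chi^2u\,\tau\,(\operatorname{tr}\mathscr D^2)^{1/2}\,m_{\rm eff}^{1/u-1/2}.\tag{S.5}$$

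Let $P=\sum_{i:w_i\ge\pi_l}\Phi_i$, $n=n_l$ and $p=\operatorname{rank}(P)/n$. By (3.6),
$$r_lp+\operatorname{tr}\{\mathscr W^2(I-P)\}=\mathfrak d_l.$$
Obtain $\mathcal U$ from $P\mathcal Z$ by clipping its singular values, or row norms, at $\lambda$. This is a multiplication along mode $l$, so $\mathcal U$ remains in the range of $P$. Since $w_i\le1$,
$$g(\lambda)^2\le\sum_{i\le n}\{\sigma_{l,i}(P\mathcal Z)-\lambda\}_+^2+\|\mathscr W(I-P)\mathcal Z\|^2.\tag{S.6}$$
By (S.4), the last term has expectation at most $\tau^2\mathfrak d_l$.

If $p=0$, the sum in (S.6) vanishes. Otherwise, express $P\mathcal Z$ in the basis $(\varphi_i)$ and unfold along mode $l$. This gives an $n\times p$ matrix $A=\sum_jA_j$ with the same singular values and row norms.

*Part (a).* Let $\Sigma=AA^\top-\mathbb EAA^\top$. By (S.4), $\mathbb EAA^\top\preceq\tau^2p$. In both the LR and SP cases, there is an orthonormal basis $(e_i)$ of $\mathbb R^n$ with $\sigma_{l,i}^2(P\mathcal Z)=e_i^\top AA^\top e_i$. Since $\lambda\ge\tau\sqrt p$, the sum in (S.6) is at most
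$$\sum_i\frac{\{\sigma_{l,i}^2(P\mathcal Z)-\tau^2p\}_+^2}{4\tau^2p}\le\sum_i\frac{(e_i^\top\Sigma e_i)^2}{4\tau^2p}\le\frac{\|\Sigma\|^2}{4\tau^2p}.$$

By independence and centering, the summands in
$$\Sigma=\sum_j(A_jA_j^\top-\mathbb EA_jA_j^\top)+\sum_{j<j'}(A_jA_{j'}^\top+A_{j'}A_j^\top)$$
are orthogonal in $L^2$. Conditioning on $A_{j'}$ and using (S.4) gives $\mathbb E\|A_jA_{j'}^\top\|^2\le\tau_j^2\tau_{j'}^2n^2p$. Together with (S.5) at exponent $4$, this yields
$$\mathbb E\|\Sigma\|^2\le2\tau^4n^2p+C\tau^4n^2p^2/m_{\rm eff}.$$
As $m_{\rm eff}\ge n^2$, the sum in (S.6) has expectation at most $C\tau^2(n^2+p)\le C\tau^2\mathfrak D$.

*Part (b).* Here $m_{\rm eff}^{1/u}\le e$ and $m_{\rm eff}\ge nu^3$. For LR, (S.3)–(S.5) give
$$(\mathbb E\|A\|_{\rm op}^u)^{1/u}\le C\tau\{\sqrt{u(n+p)}+u^2\sqrt{np/m_{\rm eff}}\}\le C\tau\sqrt{u(n+p)}.$$
For SP, apply (S.3) to each row of $A$. Its variance parameter is at most $\tau^2p$, so the row norm has $L^u$ norm at most $C\tau\sqrt{up}$.

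Let $X$ denote the operator norm in the LR case, or any row norm in the SP case. For $C_1$ large enough, $(\mathbb EX^u)^{1/u}\le\lambda/e$. Hence
$$\mathbb P(X>\lambda)\le e^{-u},\qquad \mathbb E(X-\lambda)_+^2\le\lambda^{2-u}\,\mathbb EX^u\le\lambda^2e^{-u}.$$
The sum in (S.6) therefore vanishes with probability at least $1-ne^{-u}$. Its expectation is at most $n\lambda^2e^{-u}\le C\tau^2\mathfrak D$.

Finally, apply (S.3) to $\mathscr W(I-P)\mathcal Z$, viewed as a $1\times N$ matrix. Its norm has $L^u$ norm at most $C\tau\sqrt{u\mathfrak d_l}$, and exceeds $e$ times this bound with probability at most $e^{-u}$. The total failure probability is at most $(n+1)e^{-u}\le e^{-t}$. ∎

*Proof of Theorem 3.* In Case G, $\mathscr S+\mathscr Q\succeq\mu+\sum_iq_i\Phi_i$ and $\lambda_l\mathbb B_l\subset\mathbb B$. Thus (3.3) gives $\|\mathcal N(\mathcal Z)\|\le g(\lambda_l)/(2\mu)$, and we use (3.2). In Case S, $\delta(\theta_0)\le g(\theta_0\lambda_l)/\bar\mu$, and we use (3.5).

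For $C_0$ large enough, Lemma S.3 applies in either case. The tuning rule also gives $\Psi^2\le C\tau^2\mathfrak D$. Squaring and using $\tau^2/\mu=4V^2/m_{\rm eff}$ proves both assertions. ∎

*Proof of (3.10).* The case $x=\infty$ is immediate. Otherwise put $y=x\pi_l^{-1/(4\alpha)}$. If $i-1\le y$, then $w_i\ge\pi_l/(1+c_2)^2$, which gives the lower bound. If $i-1>y$, then $w_i\le c_1^{-2}\pi_l\{y/(i-1)\}^{4\alpha}$. These terms sum to at most $C\pi_l(1+y)$, because $4\alpha>1$. Every term of the sum in (3.6) is also at most $\pi_l$, and the upper bound follows. ∎

*Proof of Corollary 1.* By (3.7) and (3.11),
$$\mu\,\mathbb E\|\Delta\|^2\lesssim\mu\beta^2+h^4+\frac{\mathfrak d_l+n_l^2}{mLh^d}.$$
Substituting the first bandwidth gives the first claim. For the second, put $x=\epsilon^{-1/(2\alpha)}\ge1$. Then $\mu\beta^2\le\mu Q(\mathcal M^*)/(4\bar\mu)\le\epsilon/4$, and (3.10) gives $\mathfrak d_l+n_l^2\lesssim\Lambda x$. Since $\Lambda/(mL)=\epsilon^{1+1/(2\alpha)+d/4}$, the other two terms are also $O(\epsilon)$. ∎

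## S.4 Proofs of Theorem 4 and Corollary 2

Following the strategy of Bellec (2018), we obtain the lower bounds by testing the estimator at zero and at signals with large shrinkage bias. Write $\mathcal R=\mathcal R(\lambda,\mathscr Q)$.

*Step 1: a bound at flat signals.* The optimality condition is
$$2(\mu+\mathscr Q)\Delta+2\mathscr Q\mathcal M^*+\mathcal Z+\mathcal U=0,\qquad \mathcal U\in\mathbb B,\quad \langle\mathcal U,\widetilde{\mathcal M}\rangle=R(\widetilde{\mathcal M}).\tag{S.7}$$
Call $\mathcal M^*\ne0$ *flat* if, for each $l$, its nonzero $\sigma_{l,i}$ are equal. Let $\Psi'$ be $\Psi$ evaluated at the actual ranks and support sizes of a flat signal. Then $R(\mathcal M^*)=\Psi'\|\mathcal M^*\|$, and Lemma S.1 gives
$$\langle\mathcal U,\mathcal M^*\rangle\ge R(\widetilde{\mathcal M})-R(\Delta)\ge\Psi'\|\mathcal M^*\|-2\Psi'\|\Delta\|.$$
Take the inner product of (S.7) with $\mathcal M^*$, and use $\mathbb E\mathcal Z=0$. This yields
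$$\mathbb E\|\Delta\|\ge\frac{\Psi'\|\mathcal M^*\|+2Q(\mathcal M^*)}{2\Psi'+2\|(\mu+\mathscr Q)\mathcal M^*\|}.\tag{S.8}$$

*Step 2: bias from the quadratic penalty.* Let $v_l$ be the all-ones vector for LR, and the indicator of the first $r_l$ coordinates for SP. The tensor
$$\mathcal T_i=\Big(\bigotimes_lv_l\Big)\otimes\sqrt J\varphi_i$$
is flat, with $\|\mathcal T_i\|_\infty^2\le\chi$ and $\mu\|\mathcal T_i\|^2=\pi_{\rm SP}$. Hence $\mathcal M^*=\{\rho_i/(\chi\pi_{\rm SP})\}^{1/2}\mathcal T_i$ belongs to $\mathcal F$. At this signal, (S.8) gives
$$\mathbb E\|\Delta\|\ge\|\mathcal M^*\|\min\Big\{\frac12,\frac{q_i}{\mu+q_i}\Big\}.$$
Maximizing over $i$ shows that
$$\mathcal R\ge\mathfrak b^2/(4\chi).\tag{S.9}$$

*Step 3: bias from the norm penalties.* We claim that
$$\mathcal R\ge c\min\{\Psi^2/\mu,\rho_{\bar r}\}.\tag{S.10}$$
If $q_{\bar r}>\mu$, this follows from (S.9). Otherwise choose $l$ with $\lambda_l\sqrt{r_l}\ge\Psi/K$.

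If $l$ is SP, let $\mathcal T=\mathcal T_1$. If $l$ is LR, choose disjoint sets $S_1,\dots,S_{r_l}$ of $\lfloor n_l/r_l\rfloor$ indices in mode $l$, and let
$$\mathcal T=\sum_{i\le r_l}\mathbf 1_{S_i}\otimes\Big(\bigotimes_{l'\ne l}v_{l'}\Big)\otimes\sqrt J\varphi_i.$$
In both cases $\mathcal T$ is flat, has $\Psi'\ge\Psi/K$, and uses only frequencies $i\le\bar r$. Also $\|\mathcal T\|_\infty^2\le\chi$ and $\pi_{\rm SP}/2\le\mu\|\mathcal T\|^2\le\pi_{\rm SP}$.

Therefore $\mathcal M^*=\{\rho_{\bar r}/(\chi\pi_{\rm SP})\}^{1/2}\mathcal T$ belongs to $\mathcal F$ and satisfies $\|(\mu+\mathscr Q)\mathcal M^*\|\le2\mu\|\mathcal M^*\|$. By (S.8),
$$\mathbb E\|\Delta\|\ge\min\{\Psi'/(8\mu),\|\mathcal M^*\|/4\}.$$
Since $\mu\|\mathcal M^*\|^2\ge\rho_{\bar r}/(2\chi)$, this proves (S.10).

*Step 4: proof of Theorem 4(a).* At $\mathcal M^*=0$, the score has covariance $(4\mu/m)I$. Let
$$\mathscr D=\sum_i\min\Big\{\sqrt\pi,\frac\mu{\mu+q_i}\Big\}\Phi_i,$$
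so that $\operatorname{tr}\mathscr D^2=\mathfrak d$. By (S.7) and (3.8),
$$2\mu\|\Delta\|\ge\|\mathscr D(\mathcal Z+\mathcal U)\|\ge\|\mathscr D\mathcal Z\|-\Psi.$$
The triangle inequality in $L^2$ gives $2\sqrt{\mathcal R}+\Psi/\sqrt\mu\ge2\sqrt{\mathfrak d/m}$. Thus either $\mathcal R\ge\mathfrak d/(4m)$ or $\Psi^2/\mu\ge\mathfrak d/m$. Part (a) follows from (S.9) and (S.10).

*Step 5: proof of Theorem 4(b).* For $\mathcal M^*\in\mathcal F$, put $s_i=\mu\|\Phi_i\mathcal M^*\|^2$. Then $\sum_is_i\le\pi_{\rm SP}$ and $\sum_i\nu_is_i\le1$, so $\sum_is_i/\rho_i\le2$. It follows that $\mu\beta^2\le2\mathfrak b^2$. Assumption 3 holds with $V^2=2$ and a constant depending only on $\chi$. Apply Theorem 3(a) with $l=l_*$.

*Step 6: proof of Theorem 4(c).* Let $m_\omega$ count the observations of entry $\omega$. At $\mathcal M^*=0$, given these counts, $\|\mathcal Z\|^2$ is distributed as $4m^{-2}\sum_\omega m_\omega g_\omega^2$, where the $g_\omega$ are independent standard normal variables. Its conditional mean is $4/m$, so its variance is
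$$32m^{-4}\,\mathbb E\sum_\omega m_\omega^2\le32m^{-2}(m^{-1}+N^{-1}).$$
Chebyshev's inequality gives $\mathbb P(\|\mathcal Z\|^2<2/m)<1/4$. Hence $\mathbb B$ contains a tensor of squared norm at least $2/m$. By (3.8), $\Psi^2/\mu\ge2\pi N/m$, and (S.10) completes the proof. ∎

*Proof of Corollary 2.* Let $\Lambda$ be $\Lambda_1$ or $\Lambda_2$, as appropriate. Put
$$\epsilon=\epsilon(\Lambda),\qquad x_*=\max\{1,(m/\Lambda)^{1/(2\alpha+1)}\},\qquad D=\min\{J,\lceil x_*\rceil+1\}.$$
Then
$$\min\{\pi N,\Lambda x_*\}\ge m\epsilon,\qquad 1/\nu_D\gtrsim x_*^{-2\alpha}\ge\min\{1,\epsilon\}.\tag{S.11}$$

*Lower bounds.* We apply Theorem 4(a). If $q_D>\mu$, then $\mathfrak b^2\ge\rho_D/4\gtrsim\min\{\epsilon,\rho_{\bar r}\}$.

If $q_D\le\mu$, then $\mathfrak d\ge\pi N_0D/4$. This is at least $m\epsilon/4$ when $\Lambda=\Lambda_2$ or $D=J$. In the remaining case, write $\gamma=\mu x^{-2\alpha}$. The inequality $\gamma\nu_D\le\mu$ gives $x\gtrsim x_*$, so (3.10) and (S.11) yield $\mathfrak d\gtrsim m\epsilon$.

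*Upper bounds.* We apply Theorem 4(b), noting that $n_*^2\le m\epsilon\le m$. If $\epsilon=\pi N/m$, take $\mathscr Q=0$. Otherwise $\epsilon=x_*^{-2\alpha}=\Lambda x_*/m$.

For $\Lambda_1$, take $\gamma=\mu x_*^{-2\alpha}$. Then $\mathfrak b^2\le\epsilon/4$, and $\mathfrak d\lesssim\Lambda_1x_*$ by (3.10). For $\Lambda_2$, take $q_i=0$ for $i\le D$, and take the other $q_i$ so large that $\mathfrak d\le2\pi N_0D\lesssim\Lambda_2x_*$. Then $\mathfrak b^2$ is zero if $D=J$, and is at most $1/\nu_{D+1}\lesssim\epsilon$ otherwise.

*Minimax bound.* Let $K=1$, with mode length $n$ and rank or support size $r$, so that $\Lambda_2=r$. Take disjoint sets $S_1,\dots,S_r$ of size $\lfloor n/r\rfloor$ for LR and of size $1$ for SP. For $\omega\in\{-1,1\}^{r\times D}$, set
$$\mathcal M_\omega=s\sum_{a\le r}\sum_{i\le D}\omega_{ai}\,\mathbf 1_{S_a}\otimes\sqrt J\varphi_i,$$
where $s$ is chosen so that $\mu\|\mathcal M_\omega\|^2=c_0\epsilon$. The rank or support constraint holds by construction. For small $c_0$, the smoothness constraint holds by (S.11).

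We have $s^2D\le2c_0\epsilon/\pi_{\rm SP}\le2c_0/\log(4N)$. Take $c_0\le1/(4\chi)$ and let the signs be uniformly random. By Hoeffding's inequality, each entry exceeds $1$ in absolute value with probability at most $1/(2N)$. Hence at least half of the sign patterns give members of $\mathcal F$.

A Hamming ball of radius $rD/4$ contains at most a fraction $e^{-rD/8}$ of all patterns. Greedy selection therefore gives at least $e^{rD/8}/2$ members of $\mathcal F$ with pairwise separation $\mu\|\mathcal M_\omega-\mathcal M_{\omega'}\|^2\ge c_0\epsilon$. By (S.11), their Kullback–Leibler divergences satisfy
$$\tfrac12m\mu\|\mathcal M_\omega-\mathcal M_{\omega'}\|^2\le2c_0m\epsilon\le2c_0rD.$$
If $rD$ exceeds a sufficiently large absolute constant and $c_0$ is small, Fano's inequality gives risk at least $c\epsilon$. For bounded $rD$, apply Le Cam's two-point bound to an admissible pair $\pm\mathcal M_\omega$. Both inequalities are in Tsybakov (2009, Chapter 2). ∎

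## References

Argyriou, A., Evgeniou, T. and Pontil, M. (2008), 'Convex multi-task feature learning', *Machine Learning* 73.

Bellec, P. C. (2018), 'The noise barrier and the large signal bias of the Lasso and other convex estimators', arXiv:1804.01230.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012), 'The masked sample covariance estimator: an analysis using matrix concentration inequalities', *Information and Inference* 1.

Chen, Z., Yang, Y. and Yao, F. (2024), 'Dynamic matrix recovery', *Journal of the American Statistical Association* 119.

Gaïffas, S. and Lecué, G. (2011), 'Sharp oracle inequalities for high-dimensional matrix prediction', *IEEE Transactions on Information Theory* 57.

Gandy, S., Recht, B. and Yamada, I. (2011), 'Tensor completion and low-n-rank tensor recovery via convex optimization', *Inverse Problems* 27.

Hebiri, M. and van de Geer, S. (2011), 'The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods', *Electronic Journal of Statistics* 5.

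Huang, Z., Chen, Z., Yao, F. and Yang, Y. (2026), 'Tensor recovery with heterogeneous mode structures', arXiv:2611.30435.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011), 'Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion', *Annals of Statistics* 39.

Koltchinskii, V. and Rangel, P. (2013), 'Low rank estimation of smooth kernels on graphs', *Annals of Statistics* 41.

Meier, L., van de Geer, S. and Bühlmann, P. (2009), 'High-dimensional additive modeling', *Annals of Statistics* 37.

Mirsky, L. (1960), 'Symmetric gauge functions and unitarily invariant norms', *Quarterly Journal of Mathematics* 11.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014), 'Square deal: lower bounds and improved relaxations for tensor recovery', *International Conference on Machine Learning*.

Oymak, S. and Hassibi, B. (2016), 'Sharp MSE bounds for proximal denoising', *Foundations of Computational Mathematics* 16.

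Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015), 'Simultaneously structured models with application to sparse and low-rank matrices', *IEEE Transactions on Information Theory* 61.

Oymak, S., Mohan, K., Fazel, M. and Hassibi, B. (2011), 'A simplified approach to recovery conditions for low rank matrices', *IEEE International Symposium on Information Theory*.

Raskutti, G., Yuan, M. and Chen, H. (2019), 'Convex regularization for high-dimensional multiresponse tensor regression', *Annals of Statistics* 47.

Tomioka, R. and Suzuki, T. (2013), 'Convex tensor decomposition via structured Schatten norm regularization', *Advances in Neural Information Processing Systems* 26.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Xia, D., Yuan, M. and Zhang, C.-H. (2021), 'Statistically optimal and computationally efficient low rank tensor completion from noisy entries', *Annals of Statistics* 49.
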